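\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pt}{Practical Takeaway}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mP}{\mathcal P}
\newcommand{\mK}{\mathcal K}
\newcommand{\mE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title[A Two-Thirds Law for Correlation Collapse]{A Two-Thirds Law for Correlation Collapse in ReLU Graph Neural Networks with Optimal Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines, up to absolute constants, how well the best possible aggregation operators can resist correlation collapse in a wide graph neural network (GNN) with ReLU activations and Gaussian weights. The operators may change from layer to layer, depend on all the weights, and carry a small fraction $\kappa\geq 0$ of negative mass. First, we prove that after $L$ layers the angle between any two vertex features is at most of order $(L^{-1}+\kappa)^{2/3}$, up to a term that vanishes with the width. The bound needs no spectral gap, allows exponentially many vertices, and is stable under perturbations of the weights whose size does not shrink with depth. Second, we construct aggregation operators that attain this rate on large graphs. Finally, we show that on the same graphs every aggregation rule that does not see the weights of later layers is confined to order $L^{-1}+\kappa$. Optimizing the aggregation therefore changes the exponent of correlation collapse from the value $1$ given by infinite width kernels to exactly $2/3$.
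\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A layer of a graph neural network (GNN) applies the same feed-forward map at every vertex and then mixes the results with an aggregation operator. Much of the design of deep GNNs is the design of this operator. One can normalize it, interpolate it with the identity, rewire the graph, learn attention scores \cite{gat}, or allow negative edge weights \cite{fagcn,yan}. A common purpose of these devices is to keep the features of different vertices apart at large depth.

DeZoort and Hanin \cite{dh} distinguish two ways in which this can fail in a ReLU GNN. In \emph{oversmoothing}, the features fall into the top eigenspace of the aggregation operator. In \emph{correlation collapse}, the features of different vertices become nearly parallel, whatever their frequency content. They address the first by changing the aggregation operator and the second by adding skip connections. This raises the question of how much the aggregation operator alone could do about correlation collapse if it were chosen as well as possible. We answer it with three results, stated for a network of depth $L$ whose aggregation operators have at most a fraction $\kappa$ of negative mass:

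\begin{itemize}
\item[\textbf{(1)}] \textbf{A limit on every aggregation scheme.} One draw of the Gaussian weights forces all final layer features to lie within angle $O((L^{-1}+\kappa)^{2/3})$ of each other, simultaneously for all graphs and all aggregation operators. Moving every weight matrix by $\delta$ in operator norm adds at most $O(\delta^{1/3})$, with a constant independent of depth. See Theorem \ref{thm:upper}.\smallskip

\item[\textbf{(2)}] \textbf{The limit is attained.} On large graphs there are aggregation operators that keep two features at angle $\Omega((L^{-1}+\kappa)^{2/3})$. For non-negative operators we also find the sharp dependence on the size of the input set. See Theorem \ref{thm:lower} and Corollary \ref{cor:law}.\smallskip

\item[\textbf{(3)}] \textbf{Attaining it requires looking ahead.} There are inputs for which the rate in (2) is attained, while every rule that chooses an aggregation operator without seeing the later weights gives only $O(L^{-1}+\kappa)$. See Proposition \ref{prop:causal}.
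\end{itemize}

The exponent $2/3$ is invisible to the usual theory of signal propagation, which follows finitely many inputs through an infinitely wide network. It comes from the convex set of \emph{all} features that aggregation can produce. The Gaussian width of this set decays through a second order effect at the kink of the ReLU, and its radius is then fixed by a balance between that width and the usual contraction of angles.

\subsection*{Outline} In \S\ref{sec:inf} we fix notation and explain the results and the exponent informally. Earlier work is discussed in \S\ref{sec:lit}. Precise statements are in \S\ref{sec:results} and proofs are in \S\ref{sec:proofs}.

\section{Informal Overview of Theorems}\label{sec:inf}

\subsection{Definitions and Assumptions}\label{sec:def}
We use the bias-free architecture without skip connections from \cite{dh}, with input dimension $n_0$ and $L$ hidden layers of width $n\geq2$. Let $V$ be a finite vertex set with inputs $x_v\in\R^{n_0}$. The forward pass is
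\begin{equation}\label{eq:net}
h_v^{(0)}=x_v,\qquad z_v^{(\ell)}=\big(W^{(\ell)}+\Delta^{(\ell)}\big)h_v^{(\ell-1)},\qquad h_v^{(\ell)}=\sum_{u\in V}\mP^{(\ell)}_{vu}\,\sigma\big(z_u^{(\ell)}\big),
\end{equation}
where $\sigma$ is the ReLU. The entries of $W^{(1)},\dots,W^{(L)}$ are independent $\mathcal N(0,2/n)$ variables. The matrices $\Delta^{(\ell)}$ are arbitrary perturbations and vanish at initialization. By homogeneity, the variance $2/n$ matters only in setting the scale of $\Delta^{(\ell)}$. We measure correlation collapse by the \emph{feature spread}
\[
\theta^{(L)}:=\text{ largest angle between two non-zero vectors among } h_v^{(L)},\ v\in V,
\]
which we set to $0$ if all these vectors vanish.

We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$. The operators $\mP^{(\ell)}$ are \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:adm}
\sum_{u}\big(\mP^{(\ell)}_{vu}\big)_-\,\big|\sigma(z_u^{(\ell)})\big|\ \leq\ \kappa\sum_{u}\big(\mP^{(\ell)}_{vu}\big)_+\,\big|\sigma(z_u^{(\ell)})\big|\qquad\text{for all } v,\ell .
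\end{equation}
Thus the messages a vertex subtracts have at most $\kappa$ times the total length of the messages it adds. Every non-negative matrix is $0$-admissible. This covers adjacency matrices with any normalization, the residual aggregation operators of \cite{dh}, and single-head attention with arbitrary scores. We assume no symmetry, no connectivity, and no independence from the weights.

The inputs are non-negative multiples of points of a deterministic compact set $X$ of unit vectors. Its size enters through the normalized Gaussian width
\[
\alpha(X):=\frac{1}{\sqrt n}\,\E\max_{x\in X}\gamma\cdot x,\qquad \gamma\sim\mathcal N(0,I_{n_0}).
\]
We always have $\alpha(X)\leq\sqrt{n_0/n}$, and $\alpha(X)\leq\sqrt{2\log N/n}$ if $X$ has $N$ points. The upper bounds require $\alpha(X)$ to be below an absolute constant. They therefore apply to graphs with $e^{cn}$ vertices and features of any dimension, and to graphs of every size with all possible features if $n_0\leq cn$.

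\subsection{The Best Possible Aggregation}

\begin{theorem}[Informal Statement of Corollary \ref{cor:law}]\label{thm:inf}
Consider a wide ReLU GNN at initialization with $\alpha=\alpha(X)\geq L^{-1}+\kappa$. The largest feature spread that $\kappa$-admissible operators can produce is of order
\[
\Big(\frac1L+\kappa\Big)^{2/3}.
\]
For non-negative operators and any small $\alpha>0$, it is of order
\[
L^{-1}\ \text{ if } L\leq\alpha^{-2/3},\qquad \alpha^{2/3}\ \text{ if } \alpha^{-2/3}\leq L\leq\alpha^{-1},\qquad L^{-2/3}\ \text{ if } L\geq\alpha^{-1}.
\]
\end{theorem}

For example, take one-hot features on $N$ vertices, so that $\alpha\approx\sqrt{2\log N/n}$. The best non-negative aggregation brings no gain in order until depth $(n/\log N)^{1/3}$. It then halts the collapse until depth $(n/\log N)^{1/2}$. After that the collapse resumes at a rate that no longer depends on $N$.

\begin{pt}
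In the architecture \eqref{eq:net}, rewiring and learned attention can delay correlation collapse by a power of the depth but cannot prevent it. To keep a spread $\theta$ at large depth in a wide network, either the aggregation must have negative mass at least of order $\theta^{3/2}$, or some weight matrix must move by at least order $\theta^3$ in operator norm. Neither threshold decreases with depth.
\end{pt}

\subsection{Where the Exponent Comes From}
The features that can be produced in layer $\ell$ fill a convex cone. Let $R_\ell$ and $\omega_\ell$ be the radius and the normalized Gaussian width of a cross-section of this cone. Our proofs make precise the two relations
\begin{equation}\label{eq:heur}
\omega_{\ell+1}-\omega_\ell\approx\kappa\,\omega_\ell-\omega_\ell^2,\qquad R_{\ell+1}^2-R_\ell^2\approx\omega_\ell^2-R_\ell^3,
\end{equation}
in which constants are suppressed.

At first order a ReLU layer preserves $\omega_\ell$. To see the second order term, try to maximize a random linear readout of the layer over the cone. This shifts each pre-activation by about $\omega_\ell$, so a fraction of about $\omega_\ell$ of the neurons reach the kink. Those with a positive readout weight switch on, which helps. Those with a negative readout weight switch off and stop contributing, which hurts. The two effects have coefficients $1/8$ and $-1/6$ (Lemma \ref{lem:neuron}), so the net effect is a loss. Hence $\omega_L\approx L^{-1}+\kappa$.

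In the second relation, $-R_\ell^3$ is the familiar contraction of the ReLU kernel, which alone would give $R_L\approx L^{-1}$. The term $\omega_\ell^2$ appears because a point selected with knowledge of a random matrix can be stretched by it. Balancing the two gives $R_L\approx\omega_L^{2/3}$.

\section{Review of Literature}\label{sec:lit}
The first relevant line of work concerns the collapse of features in GNNs. Oversmoothing was identified in \cite{li}, and exponential rates under a condition on the norms of the weights were proved in \cite{oono,cai}. The article \cite{dh} treats Gaussian weights at finite width, for deterministic symmetric non-negative operators with a common top eigenspace. Exact rates for random weights with linear activations are found in \cite{chen}. The closest result for feature-dependent operators is that of Wu, Ajorlou, Wu and Jadbabaie \cite{wu}, who prove oversmoothing for attention on a fixed connected graph when products of the entrywise absolute values of the weight matrices stay bounded. That assumption fails at He-initialization. Zhang, Deidda, Higham and Tudisco \cite{zhang} argue for scale-invariant measures of collapse and prove rank collapse for linear networks and for nonlinear networks with non-negative weights. These works analyze given aggregation rules. We optimize over all rules, including ones that do not mix at all.

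A second line of work studies angles in random ReLU networks without aggregation. At infinite width they follow the arc-cosine map \cite{cho} and decay like $3\pi/L$ \cite{hayou}. Jakub and Nica \cite{jakub} compute finite width corrections for a pair of inputs, and Matzberger and Prochno \cite{mp} show that the same scale $L^{-1}$ governs the recovery of inputs from the last layer. Giryes, Sapiro and Bronstein \cite{giryes} proposed following the Gaussian width of a data set through a random network, with an estimate that lets it grow in each layer, and Dittmer, King and Maass \cite{dittmer} use this width to study ReLU layers. We need instead the rate at which it decays when a convex hull is taken after every layer. We are not aware of an earlier upper or lower bound for this problem with the exponent $2/3$.

Finally, two of our tools are borrowed. The upper bound uses Gordon's comparison theorem \cite{gordon} to replace a Gaussian matrix by two Gaussian vectors, in the manner of \cite{toh}; see \cite{maillard} for an application to the injectivity of a single ReLU layer. The lower bound uses an iteration of approximate message passing type, analyzed by the Gaussian conditioning method of Bolthausen \cite{bolt} and Bayati and Montanari \cite{bm}, in an orthogonalized form similar to \cite{lu}.

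\section{Theoretical Results}\label{sec:results}
Throughout, $c$ and $C$ denote positive absolute constants, respectively small and large, whose values may change from line to line.

\subsection{An Upper Bound for All Aggregation Operators}

\begin{theorem}\label{thm:upper}
Let $L\geq1$, $\alpha=\alpha(X)\leq c$, $0\leq\kappa\leq c$ and $C\sqrt{\log n/n}\leq\delta\leq c$. With probability at least $1-CLe^{-cn\delta^2}$ over the weights, the following holds simultaneously for every finite $V$, all inputs $x_v\in\R_+X$, all perturbations with $\|\Delta^{(\ell)}\|_{\mathrm{op}}\leq\delta$, and all $\kappa$-admissible aggregation operators:
\begin{equation}\label{eq:upper}
\theta^{(L)}\leq C\Big[\big(L^{-1}+\kappa\big)^{2/3}+\delta^{1/3}\Big].
\end{equation}
If $\kappa=0$, the same is true with the sharper bound
\begin{equation}\label{eq:upper0}
\theta^{(L)}\leq C\Big[L^{-1}+\min\{\alpha,L^{-1}\}^{2/3}+\delta^{1/3}\Big].
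\end{equation}
\end{theorem}

We prove Theorem \ref{thm:upper} in \S\ref{sec:upper-pf}. It also bounds the class condition number of \cite{dh}, computed from the features $h_v^{(L)}$. Indeed, let $e$ be the direction of one non-zero feature and suppose $\theta^{(L)}<\pi/2$. Every class average lies in the convex cone of vectors within angle $\theta^{(L)}$ of $e$. The matrix $H$ whose rows are the class averages thus satisfies $\|H(I-ee^T)\|_F\leq|He|\tan\theta^{(L)}$. With two or more classes, its condition number is therefore at least $\cot\theta^{(L)}$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $L\geq1$, $\kappa\in[0,1]$ and $\alpha\in(0,1]$. For each $n$, let $V_n$ be a finite vertex set with deterministic unit inputs forming a set $X_n$. Suppose that $X_n$ contains two orthogonal vectors and that $\alpha(X_n)\to\alpha$. Set $\Delta^{(\ell)}=0$. With probability tending to $1$ as $n\to\infty$, there are $\kappa$-admissible aggregation operators on $V_n$ for which
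\[
\theta^{(L)}\geq c\Big[L^{-1}+\min\{\alpha,\,L^{-1}+\kappa\}^{2/3}\Big].
\]
If $\kappa=0$, the operators have non-negative entries.
\end{theorem}

We prove Theorem \ref{thm:lower} in \S\ref{sec:lower-pf}. Combining it with Theorem \ref{thm:upper} for $\delta=n^{-1/3}$ gives our main conclusion.

\begin{corollary}[Two-Thirds Law]\label{cor:law}
In the setting of Theorem \ref{thm:lower}, suppose $\alpha,\kappa\leq c$, and let $\Theta_{L,\kappa}$ be the supremum of $\theta^{(L)}$ over all $\kappa$-admissible operators. With probability tending to $1$,
\[
\Theta_{L,0}\asymp L^{-1}+\min\{\alpha,L^{-1}\}^{2/3},\qquad\text{and}\qquad \Theta_{L,\kappa}\asymp\big(L^{-1}+\kappa\big)^{2/3}\quad\text{if }\alpha\geq L^{-1}+\kappa,
\]
where the implicit constants are absolute.
\end{corollary}

The upper bound is non-asymptotic, but it is informative only down to angles of order $(\log n/n)^{1/6}$. The lower bound takes $n\to\infty$ at each fixed depth. Its operators are layer-dependent, non-symmetric, and free to use any pair of vertices as an edge. We do not claim that gradient descent finds them.

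\subsection{Aggregation That Does Not Look Ahead}
Call an aggregation rule \emph{causal} if each $\mP^{(\ell)}$ is a function of $W^{(1)},\dots,W^{(\ell)}$ and of randomness independent of the weights. Fixed operators are causal, as is attention computed from the current features with independent parameters.

\begin{proposition}\label{prop:causal}
Fix deterministic inputs on $N\geq 2$ vertices and a causal $\kappa$-admissible rule, and set $\Delta^{(\ell)}=0$. For $\delta$ as in Theorem \ref{thm:upper}, with probability at least $1-CLe^{-cn\delta^2}$,
\[
\theta^{(L)}\leq C\Big[L^{-1}+\kappa+\sqrt{\log N/n}+\delta^{1/3}\Big].
\]
\end{proposition}

We prove this in \S\ref{sec:causal-pf}. To see the separation, fix $\alpha=L^{-1}+\kappa\leq 1$ and take one-hot inputs on $N=\lceil e^{\alpha^2n/2}\rceil$ vertices, so that $\alpha(X_n)\to\alpha$. Every causal rule then has spread $O(\alpha)$, whereas Theorem \ref{thm:lower} gives spread $\Omega(\alpha^{2/3})$.

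\section{Proofs}\label{sec:proofs}
We use without further comment Bernstein's inequality, the Gaussian Poincar\'e inequality, and the concentration of Lipschitz functions of a Gaussian vector about their mean and median \cite{blm}.

\subsection{Preparatory Results}\label{sec:prep}
Write $\phi=\sqrt2\,\sigma$, and for $s,t\in\R^n$ put $\ip st=s\cdot t/n$ and $|s|_n=|s|/\sqrt n$. A \emph{slice} at a unit vector $e\in\R^n$ is a compact convex set $Y\subset e^\perp$ containing $0$. It describes the convex cone $\R_+(e+Y)$. For a standard Gaussian vector $\gamma$ and $\mu,\lambda>0$, define
\begin{align*}
R(Y)&=\max_{y\in Y}|y|,& Q_\mu(Y)&=\E\max_{y\in Y}\Big[|y|^2+\mu\frac{\gamma\cdot y}{\sqrt n}\Big],\\
\omega(Y)&=\E\max_{y\in Y}\frac{\gamma\cdot y}{\sqrt n},& M_\lambda(Y)&=\E\max_{y\in Y}\Big[\frac{\gamma\cdot y}{\sqrt n}-\frac\lambda2|y|^2\Big].
\end{align*}
Directly from the definitions,
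\begin{equation}\label{eq:basic}
\omega-\tfrac\lambda2R^2\leq M_\lambda\leq\omega\leq R,\qquad \max\{R^2,\mu\omega\}\leq Q_\mu\leq R^2+\mu\omega .
\end{equation}

We pass from pre-activations to the next slice as follows. Fix a non-zero reference vector $f\in\R^n$ and a test vector $g\in\R^n$, and let $e'=f/|f|$. For $s\in\R^n$ with $D(s):=\ip{f}{\phi(s)}>0$, set
\[
\Gamma(s)=\frac{\phi(s)}{e'\cdot\phi(s)}-e'\in(e')^\perp,\qquad \Lambda(s)=\frac{g\cdot\Gamma(s)}{\sqrt n}.
\]
Then $\sigma(s)$ is a positive multiple of $e'+\Gamma(s)$, and
\begin{equation}\label{eq:chart}
|\Gamma(s)|^2=\frac{|f|_n^2|\phi(s)|_n^2}{D(s)^2}-1\leq\frac{|f|_n^2\,|\phi(s)-f|_n^2}{D(s)^2},\qquad
\Lambda(s)=\frac{|f|_n\ip g{\phi(s)}}{D(s)}-\frac{\ip gf}{|f|_n}.
\end{equation}

If $a,\chi$ are independent standard Gaussian scalars and $b=a+r\chi$ with $r\geq0$, the arc-cosine formula \cite{cho} gives
\begin{equation}\label{eq:arccos}
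\E\phi(b)^2=1+r^2,\qquad \E\phi(a)\phi(b)=1+\rho(r),\qquad \rho(r):=\frac{r-\arctan r}{\pi}.
\end{equation}
In particular $\E(\phi(b)-\phi(a))^2=r^2-2\rho(r)$. Note that $cr^3\leq\rho(r)\leq Cr^3$ on $[0,3]$.

The first three lemmas are used for the upper bound. We start with a standard consequence of Gordon's theorem.

\begin{lemma}\label{lem:gordon}
Let $G\in\R^{n\times d}$, $\chi\in\R^n$, $\gamma\in\R^d$ have independent standard Gaussian entries. For compact $Y\subset\R^d$ and closed $B\subset\R^n$,
\[
\PP\big(Gy\in B\text{ for some }y\in Y\big)\leq2\,\PP\big(\operatorname{dist}(|y|\chi,B)\leq\gamma\cdot y\text{ for some }y\in Y\big).
\]
\end{lemma}
\begin{proof}
Gordon's theorem \cite{gordon} says the following. Suppose two finite Gaussian arrays $A_{iu},A'_{iu}$ have the same means and the same covariances within each row $i$, and that covariances between different rows are at least as large for $A$ as for $A'$. Then $\min_i\max_uA_{iu}$ stochastically dominates $\min_i\max_uA'_{iu}$. By approximation this holds for continuous processes on compact index sets.

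By monotone convergence we may assume that $B$ is compact. Let $\zeta$ be an independent standard Gaussian scalar. For $i=(y,t)\in Y\times B$ and unit $u\in\R^n$, put
\[
A_{iu}=u\cdot(Gy-t)+|y|\zeta,\qquad A'_{iu}=u\cdot(|y|\chi-t)-\gamma\cdot y.
\]
The covariance of $A$ minus that of $A'$ is $(|y||y'|-y\cdot y')(1-u\cdot u')$. This is non-negative and vanishes when $y=y'$. Hence $\PP(\min\max A\leq0)\leq\PP(\min\max A'\leq0)$. The first of these events occurs whenever $GY$ meets $B$ and $\zeta\leq0$. The second is the event on the right side of the lemma.
\end{proof}

The next lemma is the source of the term $-\omega_\ell^2$ in \eqref{eq:heur}. For $k,b\in\R$ and $\nu>0$, define
\[
H_\nu(k,b)=\sup_{t\in\R}\Big[k\big(\phi(b+t)-\phi(b)\big)-\frac{t^2}{2\nu}\Big],\qquad H_0=0.
\]

\begin{lemma}\label{lem:neuron}
Let $a,\chi,g$ be independent standard Gaussians and $b=a+r\chi$ with $0\leq r\leq3$. Let $p=p(a,\chi)$ satisfy $|p|\leq\eta(|a|+|\chi|)$. If $0\leq\nu,\eta\leq c$, then
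\[
\E H_\nu(g+p,b)\leq\frac\nu2+4\nu\eta^2-c\nu^2 .
\]
\end{lemma}
\begin{proof}
Let $\nu>0$ and write $K=\sqrt2k$. If $K\geq0$, then $\sup_t[K\sigma(b+t)-t^2/2\nu]=(Kb+\nu K^2/2)_+$. If $K<0$, the optimal $t$ is $-\min\{b_+,\nu|K|\}$. Therefore $H_\nu(k,b)=\nu k^2\one_{b>0}+\psi(k,b)$, where
\begin{equation}\label{eq:psi}
\psi(k,b)=\begin{cases}(Kb+\nu K^2/2)_+\,\one_{b\leq0},&K\geq0,\\[2pt] -\frac1{2\nu}(\nu|K|-b)_+^2\,\one_{b>0},&K<0.\end{cases}
\end{equation}
Since $g$ is centered and independent of $(p,b)$, we have $\E[(g+p)^2\one_{b>0}]\leq\frac12+4\eta^2$. It remains to bound $\E\psi(g+p,b)$.

The function $\psi$ vanishes unless $|b|\leq\nu|K|$. Its integral in $b$ is $\nu^2|K|^3/8$ for $K\geq0$ and $-\nu^2|K|^3/6$ for $K<0$. The density of $b$ is $(2\pi(1+r^2))^{-1/2}+O(b^2)$. Hence, for small $\nu$,
\[
\E\psi(g,b)=\frac{\nu^2\,\E|\sqrt2g|^3}{2\sqrt{2\pi(1+r^2)}}\Big(\frac18-\frac16\Big)+O(\nu^4)\leq-c_0\nu^2
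\]
with an absolute $c_0>0$. Next, \eqref{eq:psi} gives $|\partial_k\psi|\leq2\nu|k|\one_{|b|\leq\sqrt2\nu|k|}$. With $S=|g|+|a|+|\chi|$, this implies
\[
|\psi(g+p,b)-\psi(g,b)|\leq2\eta\nu S^2\,\one_{|b|\leq\sqrt2\nu S}.
\]
The standard Gaussian $b'=(\chi-ra)/\sqrt{1+r^2}$ is independent of $(b,g)$, and $S\leq|g|+\sqrt2(|b|+|b'|)$. If $\nu\leq1/4$ and $|b|\leq\sqrt2\nu S$, it follows that $S\leq2|g|+3|b'|$. Integrating first in $b$, whose density is bounded, shows that the last display has expectation at most $C\eta\nu^2$. This is at most $c_0\nu^2/2$ for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $p\in\{\frac12,1\}$ and $c_0,\varepsilon\in(0,1]$. If $x_j\geq0$ and $x_{j+1}\leq x_j-c_0x_j^{1+p}+\varepsilon^{1+p}$ for $j\geq 0$, then
\[
x_j\leq C_0\big(\min\{x_0,j^{-1/p}\}+\varepsilon\big),
\]
where $C_0$ depends only on $c_0$.
\end{lemma}
\begin{proof}
Put $C_1=(2/c_0)^{1/(1+p)}$. If $x_j\geq C_1\varepsilon$, then $x_{j+1}\leq x_j(1-c_0x_j^p/2)$, so $x_{j+1}^{-p}\geq x_j^{-p}+pc_0/2$. If $x_j\leq C_1\varepsilon$, then $x_{j+1}\leq(C_1+1)\varepsilon$. The sequence thus decreases at the stated rate until it falls below $C_1\varepsilon$, and afterwards never exceeds $(C_1+1)\varepsilon$.
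\end{proof}

The remaining two lemmas are used for the lower bound. The first describes a Gaussian matrix that is explored adaptively, as in \cite{bolt,bm,lu}.

Let $G\in\R^{n\times d}$ be standard Gaussian and let $J\leq\min\{n,d\}$. For $j=1,\dots,J$ in turn, choose a unit vector $\hat u_j\in\R^n$, reveal $\gamma_j$, choose a unit vector $\hat y_j\in\R^d$, and reveal $\chi_j$, where
\[
\gamma_j=(I-\Pi^y_{j-1})G^T\hat u_j+\Pi^y_{j-1}\tilde\gamma_j,\qquad \chi_j=(I-\Pi^u_j)G\hat y_j+\Pi^u_j\tilde\chi_j .
\]
Here the $\hat u_j$ are orthonormal, as are the $\hat y_j$, and $\Pi^u_j,\Pi^y_j$ project onto the spans of the first $j$ of them. The $\tilde\gamma_j,\tilde\chi_j$ are fresh standard Gaussian vectors. Each choice may depend on the vectors already revealed and on side information independent of $G$.

\begin{lemma}\label{lem:query}
The vectors $\gamma_1,\chi_1,\dots,\gamma_J,\chi_J$ are independent standard Gaussians, independent of the side information. There is a random variable $Z$ with $\E Z\leq2J^{3/2}$ such that every $y$ in the unit ball of $\operatorname{span}(\hat y_1,\dots,\hat y_J)$ satisfies
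\[
\Big|Gy-\sum_{j}(\gamma_j\cdot y)\hat u_j-\sum_j(\hat y_j\cdot y)\chi_j\Big|\leq Z .
\]
\end{lemma}
\begin{proof}
Suppose that, given the past, $(I-\Pi^u_{j-1})G(I-\Pi^y_{j-1})$ is a standard Gaussian matrix between the two orthogonal complements. The vector $\gamma_j$ is one row of this block, completed by independent Gaussians. It is therefore standard and independent of the remaining block. The vector $\chi_j$ is one column of the remaining block, completed in the same way. Induction gives the first claim. Summing the rows and columns removed gives
\[
G=\sum_j\hat u_j\big((I-\Pi^y_{j-1})\gamma_j\big)^T+\sum_j\big((I-\Pi^u_j)\chi_j\big)\hat y_j^T+(I-\Pi^u_J)G(I-\Pi^y_J).
\]
The last term annihilates $y$, so we can take $Z=\sum_j(|\Pi^y_{j-1}\gamma_j|+|\Pi^u_j\chi_j|)$.
\end{proof}

We will also use the following form of the Gaussian orthant formula. If $b,b'$ are centered and jointly Gaussian with variances at least $1$, and $\vartheta$ is their angle in $L^2$, then
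\begin{equation}\label{eq:orthant}
1\geq2\,\PP(b>0,\,b'>0)=1-\frac\vartheta\pi\geq1-\frac12\|b-b'\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:se}
Let $a,g$ be independent standard Gaussians, independent of a centered Gaussian pair $(\zeta,\zeta^-)$. Put $r=\|\zeta\|_{L^2}$ and $\varepsilon=\|\zeta-\zeta^-\|_{L^2}$. For $\nu\geq0$, let
\[
s=a+\zeta+\sqrt2\,\nu g\,\one_{a+\zeta^->0},\qquad \Lambda_\infty=\frac{\E g\phi(s)}{\E\phi(a)\phi(s)},\qquad \Gamma_\infty^2=\frac{\E\phi(s)^2}{(\E\phi(a)\phi(s))^2}-1.
\]
If $r,\varepsilon,\nu\leq c$, then
\[
\Lambda_\infty\geq\nu-C\nu(\varepsilon+\nu+r^3),\qquad r^2-Cr^3+\nu^2\leq\Gamma_\infty^2\leq r^2-cr^3+3\nu^2 .
\]
\end{lemma}
\begin{proof}
Write $b=a+\zeta$, $b^-=a+\zeta^-$, $t=s-b$ and $T=\sqrt2\nu|g|$. Then
\[
\big|\phi(s)-\phi(b)-\sqrt2\,t\,\one_{b>0}\big|\leq\sqrt2\,T\,\one_{|b|\leq T}.
\]
Given $(g,\zeta)$, the event $|b|\leq T$ has probability at most $T$, and on it $|a|\leq T+|\zeta|$. Also, $t$ has mean zero given $(a,\zeta,\zeta^-)$. Using \eqref{eq:arccos}, we obtain
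\[
\E\phi(a)\phi(s)=1+\rho(r)+O(\nu^2(\nu+r)),\qquad \E\phi(s)^2=1+r^2+4\nu^2\,\PP(b>0,b^->0)+O(\nu^3).
\]
By \eqref{eq:orthant}, it follows that
\[
\Gamma_\infty^2=r^2+2\nu^2-\big(2+O(r^2+\nu^2)\big)\rho(r)+O\big(\nu^2(r+\nu+\varepsilon)\big),
\]
which gives both bounds on $\Gamma_\infty^2$. Gaussian integration by parts in $g$ and \eqref{eq:orthant} give
\[
\E g\phi(s)=2\nu\,\PP\big(b^->0,\ b+\sqrt2\nu g>0\big)\geq\nu(1-\varepsilon-\nu).
\]
Dividing by $\E\phi(a)\phi(s)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper-pf}
We build slices, depending only on the Gaussian weights, whose cones contain every feature the network can produce. The first step is to analyze one layer after the replacement made in Lemma \ref{lem:gordon}.

Let $a,\chi,g\in\R^n$ be independent standard Gaussian vectors and write $b=a+r\chi$. Let $\mE$ be the event that, for each of the functions
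\[
g,\quad g^2,\quad \phi(a),\quad g\phi(b),\quad \phi(a)\phi(b),\quad \phi(b)^2,\quad H_\nu\big(g-t\phi(a)+\beta(\phi(b)-\phi(a)),\,b\big),
\]
the average over the $n$ coordinates is within $\delta$ of its expectation, for all $r\in[0,3]$, $\nu,t\in[0,1]$ and $\beta\in[0,n]$ with $\beta r\leq1$. Since $0\leq H_\nu(k,b)\leq\nu k^2$, these functions are bounded in absolute value by $C(1+a^2+\chi^2+g^2)$. By \eqref{eq:psi}, they are $n^C$-Lipschitz in the parameters when $|a|,|\chi|,|g|\leq\sqrt n$, and their expectations are $n^C$-Lipschitz as well. Bernstein's inequality on a net of $n^C$ parameter values, together with $n\delta^2\geq C\log n$, gives
\begin{equation}\label{eq:E}
\PP(\mE^c)\leq Ce^{-cn\delta^2}.
\end{equation}

\begin{lemma}\label{lem:decoupled}
Take $f=\phi(a)$. On $\mE$, for all $r\in[0,3]$ and all $s=a+r\chi+v$ with $|v|_n\leq\nu\leq c$, we have $D(s)\geq1/2$ and
\begin{align}
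\label{eq:d1}\Lambda(s)&\leq\nu-c\nu^2+C\delta,\\
\label{eq:d2}|\Gamma(s)|^2&\leq r^2-cr^3+C(r\nu+\nu^2+\delta).
\end{align}
If moreover $2/n\leq\mu\leq1$ and $r\leq c\mu$, then
\begin{equation}\label{eq:d3}
|\Gamma(s)|^2+\mu\Lambda(s)\leq r^2+\mu\nu-cr^3+C\big(\nu r^2/\mu+\nu^2+\delta\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $q=\phi(b)-\phi(a)$ and $d=\phi(s)-\phi(b)$. By \eqref{eq:arccos}, on $\mE$ we have
\begin{equation}\label{eq:qd}
|d|_n\leq\sqrt2\nu,\quad |q|_n^2\leq r^2-2\rho(r)+4\delta,\quad |f|_n=1+O(\delta),\quad D(s)=1+\rho(r)+O(\nu+\delta).
\end{equation}
In particular $D(s)\geq 1/2$, and \eqref{eq:chart} gives
\begin{equation}\label{eq:Gam}
|\Gamma(s)|^2\leq\big(1+C(\nu+\delta)\big)|q+d|_n^2\leq r^2-cr^3+2\ip qd+C(\nu r^2+\nu^2+\delta).
\end{equation}
Applying Cauchy--Schwarz to $\ip qd$ proves \eqref{eq:d2}.

For the other two bounds, let $p$ be either $-\nu\phi(a)$ or $2q/\mu$. Coordinatewise, $|p|\leq\eta(|a|+|\chi|)$ with $\eta=\sqrt2\nu$ in the first case and $\eta=2\sqrt2r/\mu$ in the second. The definition of $H_\nu$ and Lemma \ref{lem:neuron} yield
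\begin{equation}\label{eq:key}
\ip{g+p}{d}\leq\frac1n\sum_{i=1}^nH_\nu(g_i+p_i,b_i)+\frac\nu2\leq\nu+4\nu\eta^2-c\nu^2+\delta .
\end{equation}
For the first choice we also have $\ip{g+p}{\phi(b)}\leq-\nu+C\delta$. Adding this to \eqref{eq:key} gives
\[
\ip g{\phi(s)}-\nu D(s)\leq-c\nu^2+C\delta .
\]
Dividing by $D(s)\in[\frac12,C]$ and using \eqref{eq:chart} proves \eqref{eq:d1}.

Finally, $\ip g{\phi(b)}$ and $\ip gf$ are $O(\delta)$, while $\ip gd=O(\nu)$. So \eqref{eq:chart} and \eqref{eq:qd} give
\[
\Lambda(s)\leq\ip gd+C(\nu r^2+\nu^2+\delta).
\]
The second choice of $p$ in \eqref{eq:key} gives $2\ip qd+\mu\ip gd\leq\mu\nu+C\nu r^2/\mu+\delta$. Together with \eqref{eq:Gam}, these prove \eqref{eq:d3}.
\end{proof}

The error $r\nu$ in \eqref{eq:d2} would lead only to the exponent $1/2$. In \eqref{eq:d3} it is replaced by $\nu r^2/\mu$, because $g$ and $q$ are uncorrelated. We now transfer these bounds to a true layer.

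\begin{proposition}\label{prop:up}
Let $Y$ be a slice at $e$ with $R=R(Y)\leq3$ and $\omega=\omega(Y)\leq c$, and fix $\mu\in(0,c]$. Let $W\in\R^{n\times n}$ have independent $\mathcal N(0,2/n)$ entries. With probability at least $1-Ce^{-cn\delta^2}$ there is a slice $Y'$ at a unit vector $e'$, both determined by $W$, such that
\[
\sigma\big((W+\Delta)(e+y)\big)\in\R_+(e'+Y')\qquad\text{for all }y\in Y,\ \|\Delta\|_{\mathrm{op}}\leq\delta,
\]
and
\begin{align}
\label{eq:u1}\omega(Y')&\leq\omega-c\omega^2+C\delta,\\
\label{eq:u2}R(Y')^2&\leq R^2-cR^3+C(R\omega+\omega^2+\delta).
\end{align}
If $\omega\leq\mu^3$, $\delta\leq\mu^6$ and $R\leq c\mu$, then with $Q=Q_\mu(Y)$ we also have
\begin{equation}\label{eq:u3}
Q_\mu(Y')\leq Q-cQ^{3/2}+C\mu^6 .
\end{equation}
\end{proposition}
\begin{proof}
Write $W=\sqrt{2/n}\,G$ and $a=Ge$. Take $f=\phi(a)$ and an independent standard Gaussian test vector $g$. Up to the factor $\sqrt{2/n}$, the pre-activations in question lie in the compact set
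\[
\mathcal S=\{a+Gy+\xi:\ y\in Y,\ |\xi|_n\leq3\delta\}.
\]
Let $O$ be the open set of $s$ with $D(s)>0$ for which $\Lambda(s)$, $|\Gamma(s)|^2$ and $|\Gamma(s)|^2+\mu\Lambda(s)$ are strictly below the right sides of \eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:u3}, respectively. The third condition is omitted if the hypotheses of \eqref{eq:u3} fail. We claim that, for suitable constants,
\begin{equation}\label{eq:claim}
\PP(\mathcal S\not\subset O)\leq Ce^{-cn\delta^2}.
\end{equation}

The restriction of $G$ to $e^\perp$ is independent of $(a,g)$. Condition on $(a,g)$ and apply Lemma \ref{lem:gordon} to the closed set
\[
B=\{t\in\R^n:\ a+t+\xi\notin O\text{ for some }\xi\text{ with }|\xi|_n\leq3\delta\}.
\]
If $\operatorname{dist}(|y|\chi,B)\leq\gamma\cdot y$, then there is a point $s=a+r\chi+v\notin O$ with
\[
r=|y|,\qquad |v|_n\leq\nu:=\gamma\cdot y/\sqrt n+3\delta .
\]
By \eqref{eq:E} and Gaussian concentration, outside an event of probability $Ce^{-cn\delta^2}$ the event $\mE$ holds and, for every $y\in Y$,
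\[
\nu\leq\omega+4\delta,\qquad U:=r^2+\mu\nu\leq Q+4\delta .
\]
We check that no such $s$ can then exist. For small $c$, the functions $\nu-c\nu^2$, $r^2-cr^3$ and $U-cU^{3/2}$ are increasing on the relevant ranges. So \eqref{eq:d1} and \eqref{eq:d2} give the first two conditions defining $O$. Under the hypotheses of \eqref{eq:u3} we have $\mu\geq 2/n$ and $0\leq\nu\leq5\mu^3$. Hence $\nu r^2/\mu\leq5\mu^2r^2$ and $U^{3/2}\leq C(r^3+\mu^6)$. By Young's inequality, the right side of \eqref{eq:d3} is at most
\[
U-cr^3+C\mu^6\leq U-cU^{3/2}+C\mu^6\leq Q-cQ^{3/2}+C\mu^6 .
\]
Thus $s\in O$, which proves \eqref{eq:claim}.

By Markov's inequality, outside a set of $G$ of probability $Ce^{-cn\delta^2}$ we have $\PP(\mathcal S\subset O\mid G)>1/2$. For such $G$, the function $D$ is positive on $\mathcal S$, and we set $Y'=\operatorname{conv}(\{0\}\cup\Gamma(\mathcal S))$. This set does not depend on $g$. The three quantities bounded in the definition of $O$ are convex functions of $\Gamma(s)$ that vanish at $0$. Their maxima over $Y'$ therefore obey the same bounds with conditional probability greater than $1/2$. This gives \eqref{eq:u2}. The other two maxima are $C/\sqrt n$-Lipschitz in $g$, so their means are within $C/\sqrt n\leq\delta$ of their medians. This gives \eqref{eq:u1} and \eqref{eq:u3}.
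\end{proof}

\subsubsection*{The first layer}
We repeat this argument with $\mathcal S=\{Gx+\xi:x\in X,\ |\xi|_n\leq\delta\}$ and $f=(1,\dots,1)$. Lemma \ref{lem:gordon} and concentration reduce matters to vectors $s=\chi+v$ with $|v|_n\leq\alpha+2\delta$. On the event $\mE$ with $a$ and $\chi$ exchanged,
\[
D(s)=\pi^{-1/2}+O(\alpha+\delta),\qquad|\phi(s)|_n=1+O(\alpha+\delta),\qquad \ip g{\phi(s)},\ \ip gf=O(\alpha+\delta).
\]
By \eqref{eq:chart}, $|\Gamma(s)|^2=\pi-1+O(\alpha+\delta)<4$ and $\Lambda(s)\leq C(\alpha+\delta)$. Thus, with probability at least $1-Ce^{-cn\delta^2}$, all possible vectors $\sigma(z^{(1)}_u)$ lie in the cone of a slice $Y'$ with $R(Y')\leq2$ and $\omega(Y')\leq C(\alpha+\delta)$.

\subsubsection*{Aggregation}
Suppose $\sigma(z_u^{(\ell)})=t_u(e'+y_u)$ with $t_u\geq0$, $y_u\in Y'$ and $R(Y')\leq3$. Put $T_\pm=\sum_u(\mP^{(\ell)}_{vu})_\pm t_u$. By convexity,
\[
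h_v^{(\ell)}=T_+(e'+y_+)-T_-(e'+y_-)\qquad\text{for some }y_\pm\in Y'.
\]
Condition \eqref{eq:adm} gives $T_-\leq\sqrt{10}\,\kappa T_+$, so $T_-\leq4\kappa(T_+-T_-)$ for small $\kappa$. Hence $h_v^{(\ell)}$ lies in the cone of the slice
\[
Y''=(1+4\kappa)Y'-4\kappa Y',
\]
where the difference is in the sense of Minkowski. Passing from $Y'$ to $Y''$ multiplies $R$ and $\omega$ by at most $1+8\kappa$. It increases $Q_\mu$ by at most $C\kappa(R^2+\mu\omega)\leq C\kappa Q_\mu$, by \eqref{eq:basic}.

\subsubsection*{Iteration}
Let $Y_\ell$ be the slice obtained after the aggregation in layer $\ell$, and write $R_\ell,\omega_\ell,Q_\ell$ for the values of $R,\omega,Q_\mu$ on it. The deterministic number $\mu$ is chosen below. Since $Y_\ell$ depends only on $W^{(1)},\dots,W^{(\ell)}$, we can apply Proposition \ref{prop:up} conditionally. Absorbing the terms that involve $\kappa$ and $R_\ell\omega_\ell$ by Young's inequality, we find that with probability at least $1-CLe^{-cn\delta^2}$, for all $\ell<L$,
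\begin{align}
\label{eq:r1}\omega_{\ell+1}&\leq\omega_\ell-c\omega_\ell^2+C(\kappa^2+\delta),\\
\label{eq:r2}R_{\ell+1}^2&\leq R_\ell^2-cR_\ell^3+C(\omega_\ell^{3/2}+\kappa^3+\delta),\\
\label{eq:r3}Q_{\ell+1}&\leq Q_\ell-cQ_\ell^{3/2}+C(\mu^6+\kappa^3),
\end{align}
the last one whenever the hypotheses of \eqref{eq:u3} hold. The other hypotheses of the proposition persist by induction. Indeed, \eqref{eq:r1} and Lemma \ref{lem:rec} keep $\omega_\ell\leq C(\alpha+\kappa+\sqrt\delta)$, and then \eqref{eq:u2} and \eqref{eq:r2} keep the radii before and after aggregation at most $3$.

Let $m=L^{-1}+\kappa$ for \eqref{eq:upper}, and $m=\min\{\alpha,L^{-1}\}$ for \eqref{eq:upper0}. Lemma \ref{lem:rec} and \eqref{eq:r1} give $\omega_\ell\leq C(m+\sqrt\delta)$ for $\ell\geq L/4$. Define $\mu$ by
\[
\mu^3=K\big(m+\sqrt\delta+L^{-3/2}\big),
\]
with an absolute constant $K\geq1$ so large that $\omega_\ell\leq\mu^3$ for $\ell\geq L/4$. Then $\kappa\leq\mu^3$, $\delta\leq\mu^6$ and $L^{-1}\leq\mu^2$. It suffices to show that $\theta^{(L)}\leq C\mu^2$, and for this we may assume that $\mu$ is small.

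Apply Lemma \ref{lem:rec} to \eqref{eq:r2}, starting from layer $\lceil L/4\rceil$. For $\ell\geq L/2$ this gives $R_\ell^2\leq C(L^{-2}+\mu^3)\leq C\mu^3$, and hence $R_\ell\leq c\mu$. So \eqref{eq:r3} holds for $\ell\geq L/2$. One more application of Lemma \ref{lem:rec} gives
\[
R_L^2\leq Q_L\leq C(L^{-2}+\mu^4)\leq C\mu^4 .
\]
All the $h_v^{(L)}$ lie in the cone of $Y_L$, so $\theta^{(L)}\leq2R_L\leq C\mu^2$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:causal}}\label{sec:causal-pf}
Put $\alpha_N=\sqrt{2\log(N+1)/n}$. We may assume $\alpha_N,\kappa\leq c$. Follow the preceding proof, but after each aggregation replace $Y_\ell$ by the convex hull of $0$ and the at most $N$ points representing the actual features. By causality, this smaller slice is still independent of $W^{(\ell+1)}$. It satisfies $\omega_\ell\leq\alpha_NR_\ell$. Hence \eqref{eq:u2} and Young's inequality give
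\[
R_{\ell+1}^2\leq R_\ell^2-cR_\ell^3+C\big((\kappa+\alpha_N)^3+\delta\big),
\]
and Lemma \ref{lem:rec} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower-pf}
In this section $n\to\infty$ with all other parameters fixed. We write ``whp'' for ``with probability tending to $1$'' and $o(1)$ for terms tending to $0$ in probability. Statements about one layer are conditional on the previous layers and uniform in the slice they produce. Since $L$ is fixed, such statements can be combined over all layers.

\subsubsection*{Reachable cones}
Let $x_0,x_1\in X_n$ be orthogonal. Put $e_0=x_0$, and let $e_\ell$ be the direction of $\sigma(W^{(\ell)}e_{\ell-1})$, which is non-zero whp. Put $\mK_0=\R_+X_n$. Let $\mK_\ell$ be the convex cone generated by the vectors
\begin{equation}\label{eq:gen}
\sigma(W^{(\ell)}h)-t\,|\sigma(W^{(\ell)}h)|\,e_\ell,\qquad h\in\mK_{\ell-1},\quad 0\leq t\leq\kappa.
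\end{equation}
For $\ell\geq1$ define the slice
\[
Y_\ell=\{y\in e_\ell^\perp:\ |y|\leq1,\ e_\ell+y\in\overline{\mK_\ell}\},\qquad R_\ell=R(Y_\ell).
\]

For large $n$, any $h\in\mK_L$ can be produced together with $e_L$ by $\kappa$-admissible operators on $V_n$. Indeed, by Carath\'eodory's theorem each element of $\mK_\ell$ is a non-negative combination of at most $n$ vectors \eqref{eq:gen}. So producing $h$ requires at most $n^{L-\ell}$ elements of $\mK_\ell$, along with $e_\ell$. For $\ell=0$ these are multiples of inputs. For $\ell\geq1$ we place them at distinct vertices, which is possible because $|V_n|\geq e^{n\alpha(X_n)^2/2}>n^L$. The coefficients of the combinations form the corresponding rows of $\mP^{(\ell)}$, and unused vertices receive $e_\ell$. These rows satisfy \eqref{eq:adm} because $t\leq\kappa$. Any cancellation between positive and negative coefficients at one vertex preserves \eqref{eq:adm} because $\kappa\leq1$. Spreads arbitrarily close to $\arctan R_L$, or larger, are thus achievable, and it suffices to prove that whp
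\begin{equation}\label{eq:goal}
R_L\geq c\Big[L^{-1}+\min\{\alpha,L^{-1}+\kappa\}^{2/3}\Big].
\end{equation}

\subsubsection*{The first layer}
The angle between $\sigma(W^{(1)}x_0)$ and $\sigma(W^{(1)}x_1)$ tends to $\arccos(1/\pi)>\pi/4$. By convexity, $R_1=1$ whp. We claim also that
\begin{equation}\label{eq:first}
\omega(Y_1)\geq\alpha/6\qquad\text{whp}.
\end{equation}
Write $W^{(1)}=\sqrt{2/n}\,G$. Let $g$ be an independent standard Gaussian vector and $\hat g=g/|g|$. We may write $G=\hat g\gamma^T+(I-\hat g\hat g^T)\tilde G$, with $g,\gamma,\tilde G$ independent and standard. Let $x_*$ maximize $\gamma\cdot x$ over $X_n$. Up to errors that are $o(1)$ in $|\cdot|_n$, we have $Gx_0=\tilde Gx_0$ and $Gx_*=\tilde Gx_*+\alpha g$. Put $f=\phi(Gx_0)$ and $w=f+\frac12\phi(Gx_*)\in\mK_1$. The law of large numbers gives, up to $o(1)$,
\[
|f|_n=1,\qquad|w-f|_n\leq\tfrac1{\sqrt2},\qquad1\leq\ip fw\leq2,\qquad\ip gf=0,\qquad\ip gw=\tfrac{\alpha}{2\sqrt2}.
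\]
Hence $y=w/(e_1\cdot w)-e_1$ lies in $Y_1$ whp and $g\cdot y/\sqrt n\geq\alpha/(4\sqrt2)-o(1)$. Given $G$, the maximum of $g\cdot y/\sqrt n$ over $Y_1$ concentrates at $\omega(Y_1)$. This proves \eqref{eq:first}.

\subsubsection*{Exploring a later layer}
Fix $1\leq\ell<L$. Write $W^{(\ell+1)}=\sqrt{2/n}\,G$, $a=Ge_\ell$ and $f=\phi(a)$, so that $e'=e_{\ell+1}$. Let $g$ be an independent standard Gaussian test vector. If $y\in Y_\ell$ and $s=a+Gy$ satisfies $D(s)>0$ and $|\Gamma(s)|\leq1/2$, then \eqref{eq:gen} shows that
\begin{equation}\label{eq:in}
\Gamma(s)\in Y_{\ell+1}\qquad\text{and}\qquad(1+\kappa)\Gamma(s)\in Y_{\ell+1}.
\end{equation}
For the second inclusion, subtract $\frac{\kappa}{1+\kappa}e_{\ell+1}$ from $e_{\ell+1}+\Gamma(s)$ and rescale. Given $G$, the maxima defining $M_\lambda(Y_{\ell+1})$ and $Q_\mu(Y_{\ell+1})$, evaluated at $\gamma=g$, are within $o(1)$ of their means. To bound these means from below, it therefore suffices to exhibit one good $y$, which may depend on $G$ and $g$.

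We explore the restriction of $G$ to $e_\ell^\perp$ as in Lemma \ref{lem:query}, with a fixed number $J$ of rounds and side information $(a,g)$. For $y$ in the unit ball of $\operatorname{span}(\hat y_1,\dots,\hat y_J)$, define the vectors
\[
\zeta(y)=\sum_j(\hat y_j\cdot y)\chi_j,\qquad u(y)=\big(\sqrt2\,g_i\one_{a_i+\zeta(y)_i>0}\big)_{i\leq n}.
\]
The tuples $(a_i,g_i,\chi_{1,i},\dots,\chi_{J,i})$, $i\leq n$, are independent standard Gaussian vectors. We use the uniform law of large numbers \cite[Lemma 2.4]{nm}: if a family of functions is indexed by a compact set, is almost surely continuous at each index, and has an integrable envelope, then its empirical averages converge uniformly in probability. Our indices are the coefficients $\hat y_j\cdot y$ and $\hat y_j\cdot y^-$ and a scalar $\nu\in[0,1]$. By uniformity they may depend on the data. With \eqref{eq:orthant}, we obtain
\begin{equation}\label{eq:uu}
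|u(y)|_n=1+o(1),\qquad\ip{u(y)}{u(y^-)}\geq1-\tfrac12|y-y^-|-o(1).
\end{equation}
With \eqref{eq:chart}, we obtain that
\begin{equation}\label{eq:lim}
|s-a-\zeta(y)-\nu u(y^-)|_n=o(1)\quad\Longrightarrow\quad\Lambda(s)=\Lambda_\infty+o(1),\quad|\Gamma(s)|^2=\Gamma_\infty^2+o(1),
\end{equation}
where $\Lambda_\infty,\Gamma_\infty$ are as in Lemma \ref{lem:se}, for a Gaussian pair with the Gram matrix of $(y,y^-)$. In particular $r=|y|$ and $\varepsilon=|y-y^-|$ there.

The next proposition is the main step. It says that convexity allows the width to be kept up to a quadratic loss.

\begin{proposition}\label{prop:low}
Fix $\lambda\in(0,1]$, $\tau\in[0,1]$ and $0<m\leq c\lambda$, and put $\lambda'=\lambda(1+\tau)/(1+\kappa)$. If $M_\lambda(Y_\ell)\geq m$, then whp
\[
M_{\lambda'}(Y_{\ell+1})\geq(1+\kappa)\big(m-Cm^2/\lambda-C\lambda\tau^3\big).
\]
\end{proposition}
\begin{proof}
Choose $t\in(0,1]$ so that $Y=tY_\ell\subset Y_\ell$ has $M_\lambda(Y)=m$. The maximizer in the definition of $M_\lambda(Y)$ is the Euclidean projection $F(\gamma)$ of $\gamma/(\lambda\sqrt n)$ onto $Y$. We have $F(0)=0$ and, as for any projection onto a convex set,
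\begin{equation}\label{eq:firm}
|F(\gamma)-F(\gamma')|^2\leq\frac{(\gamma-\gamma')\cdot(F(\gamma)-F(\gamma'))}{\lambda\sqrt n}.
\end{equation}
Let $\nu=\E\,\gamma\cdot F(\gamma)/\sqrt n$ and $r^2=\E|F(\gamma)|^2$. Then $m=\nu-\lambda r^2/2$, and \eqref{eq:firm} with $\gamma'=0$ gives
\begin{equation}\label{eq:nur}
\lambda r^2\leq\nu\leq2m .
\end{equation}

Fix $J$ with $2^{1-J}\leq m/\lambda$. For a unit vector $p\in\R^J$, write $\gamma[p]=\sum_jp_j\gamma_j$. Uniformly in unit $p,p'$,
\begin{equation}\label{eq:conc}
|F(\gamma[p])|^2=r^2+o(1),\qquad\frac{\gamma[p']\cdot F(\gamma[p])}{\sqrt n}=\nu\,p\cdot p'+o(1).
\end{equation}
Indeed, for fixed $p,p'$ the main terms are the expectations, because $\gamma[p']-(p\cdot p')\gamma[p]$ is independent of $\gamma[p]$. The variances are $O(1/n)$ by the Poincar\'e inequality, since $|F|\leq1$ and $F$ is $1/(\lambda\sqrt n)$-Lipschitz. On the event $\max_j|\gamma_j|\leq2\sqrt n$, both expressions are Lipschitz in $(p,p')$ with a constant depending only on $J$ and $\lambda$. A finite net then gives uniformity.

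Now set $y_0=0$, and for $j=1,\dots,J$ do the following.
\begin{enumerate}
\item Choose $\hat u_j$ by Gram--Schmidt, so that $u(y_{j-1})\in\operatorname{span}(\hat u_1,\dots,\hat u_j)$. Reveal $\gamma_j$.
\item Let $p^{(j)}\in\R^J$ list the coordinates of $u(y_{j-1})/|u(y_{j-1})|$ in $\hat u_1,\dots,\hat u_j$, followed by zeros. Set $y_j=F(\gamma[p^{(j)}])\in Y$.
\item Choose $\hat y_j$ by Gram--Schmidt, so that $y_j\in\operatorname{span}(\hat y_1,\dots,\hat y_j)$. Reveal $\chi_j$.
\end{enumerate}
If a vector already lies in the previous span, take any new orthogonal unit vector. Each choice uses only $(a,g)$ and the vectors already revealed, so Lemma \ref{lem:query} applies.

Let $\varepsilon_j=|y_j-y_{j-1}|$. By \eqref{eq:firm}, \eqref{eq:conc} and \eqref{eq:uu},
\[
\varepsilon_{j+1}^2\leq\frac{2\nu}\lambda\big(1-p^{(j)}\cdot p^{(j+1)}\big)+o(1)\leq\frac\nu\lambda\,\varepsilon_j+o(1).
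\]
Hence $\varepsilon_{j+1}\leq\frac12(\varepsilon_j+\nu/\lambda)+o(1)$. Since $\varepsilon_1\leq1$, our choice of $J$ gives $\varepsilon_J\leq4m/\lambda$ whp.

Taking for $p'$ the coordinate vectors in \eqref{eq:conc} gives $\gamma_j\cdot y_J/\sqrt n=\nu p^{(J)}_j+o(1)$. Lemma \ref{lem:query} and \eqref{eq:uu} then yield
\[
|Gy_J-\zeta(y_J)-\nu u(y_{J-1})|_n=o(1).
\]
So \eqref{eq:lim} applies to $s=a+Gy_J$. By \eqref{eq:nur}, each of $r^2$, $\nu$ and $\varepsilon_J$ is at most $4m/\lambda$. Thus Lemma \ref{lem:se} applies too, and $|\Gamma(s)|\leq1/2$ whp. We conclude that
\begin{align*}
\Lambda(s)-\frac{\lambda(1+\tau)}2|\Gamma(s)|^2
&\geq\nu-\frac{Cm^2}\lambda-\frac{\lambda(1+\tau)}2\big(r^2-cr^3+3\nu^2\big)-o(1)\\
&\geq m-\frac{Cm^2}\lambda-\frac\lambda2\big(\tau r^2-cr^3\big)-o(1)\\
&\geq m-\frac{Cm^2}\lambda-C\lambda\tau^3-o(1).
\end{align*}
The left side, multiplied by $1+\kappa$, is the value of $g\cdot y'/\sqrt n-\lambda'|y'|^2/2$ at $y'=(1+\kappa)\Gamma(s)$. This point lies in $Y_{\ell+1}$ by \eqref{eq:in}. Enlarging $C$ to absorb the $o(1)$ completes the proof.
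\end{proof}

\subsubsection*{The width survives for $L$ layers}
We choose absolute constants in the following order: $K$ large, then $\ell_0$ large, then $c_1$ small. Put
\[
m=c_1\min\{\alpha,L^{-1}+\kappa\},\qquad\lambda_\ell=\min\{1,\,m(\ell+\ell_0)^{3/2}\}.
\]
Decreasing $\kappa$ only shrinks the cones $\mK_\ell$. Keeping $m$ fixed, we replace $\kappa$ by $Km$ if $\kappa\geq Km$, and by $0$ otherwise. In the second case the original $\kappa$ satisfies $\kappa<Kc_1(L^{-1}+\kappa)$, so $m\leq2c_1/L$.

Define $\tau_\ell$ by $1+\tau_\ell=(1+\kappa)\lambda_{\ell+1}/\lambda_\ell$. Then
\[
0\leq\tau_\ell\leq C\big(\kappa+(\ell+\ell_0)^{-1}\big),\qquad m/\lambda_\ell\leq m+(\ell+\ell_0)^{-3/2},\qquad\kappa^3\leq K^3m^3\leq m^2 .
\]
So Proposition \ref{prop:low} applies at any fixed level $m'\in[m/2,m]$. It shows that if $M_{\lambda_\ell}(Y_\ell)\geq m'$, then whp
\[
M_{\lambda_{\ell+1}}(Y_{\ell+1})\geq m'+\frac{\kappa m}2-C_1m^2-C_1m(\ell+\ell_0)^{-3/2},
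\]
where $C_1$ does not depend on $K,\ell_0,c_1$. Summed over all $\ell$, the last term costs at most $m/4$ if $\ell_0$ is large. If $\kappa=Km$ with $K\geq2C_1$, the gain $\kappa m/2$ covers the loss $C_1m^2$. If $\kappa=0$, these losses total at most $C_1Lm^2\leq2C_1c_1m\leq m/4$. By \eqref{eq:basic} and \eqref{eq:first}, the induction starts from $M_{\lambda_1}(Y_1)\geq\alpha/6-\lambda_1/2\geq m$. Therefore, whp,
\begin{equation}\label{eq:width}
\omega(Y_\ell)\geq M_{\lambda_\ell}(Y_\ell)\geq m/2\qquad\text{for all }1\leq\ell\leq L .
\end{equation}

\subsubsection*{From width to radius}
First, the radius cannot drop quickly. Fix $r\in(0,c]$ and suppose $R_\ell\geq r$. Choose $y\in Y_\ell$ with $|y|=r$, independently of $G$. The law of large numbers, Lemma \ref{lem:se} with $\nu=\varepsilon=0$, and \eqref{eq:in} give $R_{\ell+1}\geq r-Cr^2$ whp. Iterating, we have whp
\begin{equation}\label{eq:persist}
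R_\ell\geq r\quad\Longrightarrow\quad R_L\geq\frac1{r^{-1}+C(L-\ell)} .
\end{equation}
Since $R_1=1$ whp, this gives $R_L\geq c/L$ whp.

Second, a slice of large width cannot keep a small radius for long. Put $\mu=m^{1/3}$ and $Q_\ell=Q_\mu(Y_\ell)$. By \eqref{eq:basic} and \eqref{eq:width}, we may assume $Q_\ell\geq\mu^4/2$. Suppose that $R_\ell\leq\eta\mu^2$, where $\eta$ is a small absolute constant. Explore the next layer with $J=1$ and $\hat u_1=u(0)/|u(0)|$. Let $y$ maximize $|y|^2+\mu\gamma_1\cdot y/\sqrt n$ over $Y_\ell$, and take $\hat y_1$ parallel to $y$. Put $r=|y|$ and $\nu=\gamma_1\cdot y/\sqrt n$. By concentration, $r^2+\mu\nu=Q_\ell+o(1)$. Hence, whp,
\[
r\leq\eta\mu^2,\qquad\frac{\mu^3}4\leq\frac{Q_\ell}{2\mu}\leq\nu\leq2r .
\]
By Lemma \ref{lem:query}, the implication \eqref{eq:lim} applies to $s=a+Gy$ with $y^-=0$. Lemma \ref{lem:se} with $\varepsilon=r$ and \eqref{eq:in} give
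\[
Q_{\ell+1}\geq|\Gamma(s)|^2+\mu\Lambda(s)-o(1)\geq Q_\ell+\nu^2-Cr^3-C\mu\nu r-o(1).
\]
Here $r^3\leq16\eta^3\nu^2$ and $\mu\nu r\leq4\eta\nu^2$. For small $\eta$ we obtain, whp,
\[
Q_{\ell+1}\geq Q_\ell+\frac{\nu^2}{2}\geq Q_\ell+\frac{Q_\ell^2}{8\mu^2}.
\]
Since $Q_\ell\leq R_\ell^2+\mu R_\ell\leq\mu^2$, it follows that
\[
\frac{\mu^2}{Q_{\ell+1}}\leq\frac{\mu^2}{Q_\ell}-\frac19 .
\]
But $0<\mu^2/Q_\ell\leq2/\mu^2$ for all $\ell\leq L$. So whp the inequality $R_\ell\leq\eta\mu^2$ cannot hold for more than $18/\mu^2$ consecutive values of $\ell<L$.

If $L\geq21/\mu^2$, there is therefore whp a layer $\ell\geq L-20/\mu^2$ with $R_\ell>\eta\mu^2$, and \eqref{eq:persist} gives $R_L\geq c\mu^2$. If $L<21/\mu^2$, the same bound follows from $R_L\geq c/L$. Since $\mu^2=m^{2/3}$, the two bounds $R_L\geq c/L$ and $R_L\geq c\mu^2$ prove \eqref{eq:goal}. \hfill$\square$

\end{document}
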